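\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\qlrulazy}{\textsc{qLRU-Lazy}}
\newcommand{\qlrudelta}{\textsc{qLRU}-$\Delta$}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{Implicit Coordination of Caches with Balanced Characteristic Times:
A Short Proof in the Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations with overlapping cells can coordinate their caches without
exchanging messages by running the \qlrulazy{} policy. Leonardi and Neglia
proved, within an approximate Markov model, that the policy approaches a
locally optimal content allocation as its insertion probabilities vanish.
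Later work established global optimality. Both proofs go through the theory
of stochastically stable states. We give a short elementary proof of global
optimality in the same model, under the two conditions on which those proofs
rely: all insertion rates are positive, and the characteristic times of the
caches are asymptotically equal. Flow balance across cuts bounds the
stationary probabilities by explicit weights, and the result follows by taking
logarithms. We also prove that, when the first condition holds, the insertion
probabilities can be chosen to satisfy the second.
\end{abstract}

\section{Introduction}

Cellular operators can relieve their back-haul links by storing popular
contents at the base stations (BSs). In a dense deployment many users are
within reach of several BSs, so the value of a copy depends on what the
neighbouring caches hold. Even with known popularities, finding the allocation
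with the largest hit rate is NP-hard~\cite{femto}.

Leonardi and Neglia~\cite{LN} proposed a policy, \qlrulazy, in which each BS
reacts only to the requests it receives. Their main optimality theorem
\cite[Prop.~V.3]{LN} concerns an approximate Markov model of the network. It
states that, as suitably chosen insertion probabilities vanish, the caches
approach an allocation that no single replacement can improve.

In this paper we derive that theorem, with global optimality in place of local
optimality, from one inequality for the stationary distribution.

\subsection{Related work}

The proof in~\cite{LN} extracts a subsequence along which the transition rates
have limiting exponents, or resistances. It then invokes Young's
characterization of stochastically stable states by minimum-resistance
trees~\cite{young}, and performs two different surgeries on such trees. A
separate computation gives global optimality for the symmetric trefoil
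topology.

The closest work, and the simplest earlier proof we know, is by Neglia,
Leonardi, Ricardo and Spyropoulos~\cite{swiss}. Global optimality is their
result, and they prove it for a more general policy, \qlrudelta. They assume
that limiting exponents exist, sample the chains in discrete time, and
characterize the stochastically stable states with techniques developed by
Kumar and coauthors for simulated annealing (see~\cite{CK}). Optimality is
then deduced from that characterization.

Our ingredients also have precedents. The logarithm of our weight is, up to
scale, the function $\phi$ in the appendix of~\cite{LN}, and Gibbs measures
are used for content placement in~\cite{gibbs}. Connors and Kumar~\cite{CK}
use balance across cuts at the level of exponents; we apply it to the
probabilities themselves. Comparisons like Lemma~\ref{l:cut}, under hypotheses
on individual transitions, follow from O'Cinneide's perturbation
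bound~\cite{ocinneide} and from the heat bounds of Maes and
Neto\v{c}n\'y~\cite[Cor.~II.2]{MN}. Bounding an optimality gap by an entropy
is standard in Markov approximation~\cite{chen}. Our proofs do not rely on any
of these results.

\subsection{Paper Contribution}

All our results are within the model of~\cite{LN} and require positive
insertion rates, as the proofs in~\cite{LN,swiss} do.

First, we prove global optimality when the insertion probabilities vanish and
the characteristic times are asymptotically equal
(Proposition~\ref{p:main}(b)). The argument needs no resistances, trees,
limiting exponents or discrete-time chains, and it does not identify the
stable states. It consists of two flow-balance lemmas of a few lines each and
one inequality, which also gives an error bound.

Second, we show that vanishing insertion probabilities with exactly equal
characteristic times exist (Proposition~\ref{p:main}(a)). Both earlier papers
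set $q_b=q^{\gamma_b}$ and take this choice to equalize the times
asymptotically. Since the times are coupled, such a step needs an argument. We
do not prove that particular formula; we obtain suitable parameters from the
Poincar\'e--Miranda theorem.

Finally, the trefoil results of~\cite{LN}, for distinct marginal gains, become
a corollary (Proposition~\ref{p:trefoil}), and the proof extends to the
transition rates of \qlrudelta{} (Appendix~\ref{a:delta}).

\section{Network Operation}

There are $B$ BSs and $F$ contents of equal size. Each BS keeps an ordered
list of $C$ contents, where $1\le C<F$. BS $b$ covers a cell $S_b$. The users
in a region $A$ request content $f$ according to a Poisson process of rate
$\lambda_f\mu(A)$, where $\lambda_f>0$ and $\mu(S_b)<\infty$.

Under \qlrulazy, a request for $f$ has one of three outcomes.
\begin{enumerate}
\item If several BSs covering the user hold $f$, one of them serves it and no
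list changes.
\item If exactly one holds $f$, it serves the request and moves $f$ to the
front of its list.
\item If none holds $f$, a covering BS $b$, chosen uniformly, fetches it. With
probability $q_b$ it puts $f$ at the front of its list and discards the last
entry.
\end{enumerate}

\section{Model}
\label{s:model}

The \emph{state} of a content is the set $s\subseteq\{1,\dots,B\}$ of caches
that hold it. For $b\notin s$ we write $s+b$ for $s\cup\{b\}$. The hit rate of
content $f$ and the marginal gain of a copy at $b\notin s$ are
\[
\eta_f(s)=\lambda_f\,\mu\Big(\bigcup_{b\in s}S_b\Big),
\qquad
\Lambda_f^{(b)}(s)=\eta_f(s+b)-\eta_f(s)\ge 0 .
\]
An \emph{allocation} $\x=(x_1,\dots,x_F)$ lists the states of all contents.
Its hit rate is $\eta(\x)=\sum_f\eta_f(x_f)$, and its \emph{occupancy} at
cache $b$ is $n_b(\x)=|\{f:b\in x_f\}|$.

\subsection{A single cell in isolation}

Under the characteristic time approximation~\cite{fagin,che}, contents evolve
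independently, and a copy is evicted once it has gone a fixed time $T$ without
being moved to the front. If such moves occur at rate $\Lambda$, its mean
sojourn time is $(e^{\Lambda T}-1)/\Lambda$, read as $T$ when $\Lambda=0$. We
write this quantity as
\begin{equation}
\label{e:tau}
\tau(\Lambda,T)=\int_0^T e^{\Lambda t}\,dt .
\end{equation}

\subsection{Overlapping cells}

In state $s+b$, the copy of $f$ at $b$ is moved to the front at rate
$\Lambda_f^{(b)}(s)$. The model of~\cite{LN} gives cache $b$ a characteristic
time $T_b>0$ and describes the contents by independent continuous-time Markov
chains with rates
\begin{equation}
\label{e:rates}
r_f(s,s+b)=q_b\,a_f^{(b)}(s),
\qquad
r_f(s+b,s)=\frac{1}{\tau\big(\Lambda_f^{(b)}(s),T_b\big)} .
\end{equation}
The coefficient $a_f^{(b)}(s)$ does not depend on the $q_b$ or the $T_b$.
In~\cite{LN} it is $\Lambda_f^{(b)}(s)$ in the general proof, and it is the
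share of the misses directed to $b$ in the trefoil proof. In both cases it
lies between $\Lambda_f^{(b)}(s)/B$ and $\Lambda_f^{(b)}(s)$. We use only the
following property.
\begin{itemize}
\item[(P)] All the coefficients $a_f^{(b)}(s)$ are positive.
\end{itemize}
This condition is not part of the wording of~\cite[Prop.~V.3]{LN}, but the
proof there uses it: every upward rate is taken to be $\Theta(q)$ and every
chain irreducible. The same is assumed in~\cite[Sec.~IV]{swiss}. For
\qlrulazy, (P) means that each cell has a positive mass of users covered by no
other cell. We claim nothing when (P) fails. Appendix~\ref{a:delta} covers a
variant of the policy whose insertion rates are positive for any overlap.

Under (P), chain $f$ has a unique stationary distribution $\pi_f$, which is
positive and depends continuously on the parameters. Let $\X$ be a random
allocation with law $\pi(\x)=\prod_f\pi_f(x_f)$. The model imposes the
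capacity constraints on average. We call a choice of $q_b\in(0,1]$ and
$T_b>0$, for $b=1,\dots,B$, an \emph{operating point} if
\begin{equation}
\label{e:capacity}
\E\,n_b(\X)=C\qquad\text{for every } b .
\end{equation}

\section{The Lazy Update Rule}

\subsection{Optimal content allocation and a Gibbs view of lazy}

An allocation is \emph{feasible} if all its occupancies equal $C$. Let
$\eta^*$ be the largest hit rate of a feasible allocation. Let $\bar\eta$ be
the maximum of $\E\,\eta(\Y)$ over random allocations $\Y$ with
$\E\,n_b(\Y)=C$ for every $b$. Then $\bar\eta\ge\eta^*$.

If the characteristic times are all close to $T$, the ratio of the two rates
in~\eqref{e:rates} is roughly $q_b\,e^{T\Lambda_f^{(b)}(s)}$. This suggests
comparing $\pi$ with the Gibbs weight
\[
w(\x)=e^{T\eta(\x)}\prod_b q_b^{\,n_b(\x)} .
\]
Although the chains need not be reversible, we will prove that
$\pi(\x)\le e^{o(T)}w(\x)/w(\y)$ for all $\x$ and $\y$. When $\x$ and $\y$
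have the same occupancies, the factors $q_b$ cancel and only the hit rates
remain. This cancellation is why we never need to know how fast each $q_b$
vanishes.

\subsection{In a trefoil topology \qlrulazy{} agrees with the greedy algorithm}

In a \emph{trefoil} the model is invariant under permutations of the cells.
The marginal gain of the $k$-th copy of $f$ is then a number $d_f(k)$,
wherever the copies are placed. It is non-increasing in $k$, because it is the
request rate from the part of one cell that lies outside $k-1$ others. The
\emph{greedy algorithm} fills the caches one copy at a time, always adding a
copy with the largest marginal gain.

\begin{prop}
\label{p:trefoil}
Consider the model of Sec.~\ref{s:model} for a trefoil in which the $FB$
numbers $d_f(k)$ are distinct. Let $k_f^*$ count how many of the $BC$ largest
belong to content $f$.
\begin{enumerate}
\item[(a)] Some run of the greedy algorithm stores $k_f^*$ copies of each $f$,
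and its hit rate is $\eta^*$.
\item[(b)] For every $q\in(0,1]$ there is an operating point with all $q_b=q$
and all $T_b$ equal. Along any such points,
$\Pr\{|X_f|=k_f^*\text{ for all }f\}\to1$ as $q\to0$.
\end{enumerate}
\end{prop}

These are Propositions V.1 and V.2 of~\cite{LN}, in the generic case of
distinct gains treated there. Appendix~\ref{a:trefoil} deduces them from the
general result below.

\subsection{With balanced characteristic times \qlrulazy{} achieves the global maximum hit rate}

\begin{prop}
\label{p:main}
Consider the model of Sec.~\ref{s:model} and assume (P).
\begin{enumerate}
\item[(a)] For every sufficiently large $T$ there is an operating point with
$T_1=\dots=T_B=T$ and $\max_b q_b=O(1/T)$.
\item[(b)] Take any sequence of operating points along which $q_b\to0$ and
$T_b/T_{b'}\to1$ for all $b,b'$, and put $T=\max_bT_b$. Then $T\to\infty$, and
there are numbers $\varepsilon\to0$ such that, eventually,
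\begin{equation}
\label{e:pointwise}
\pi(\x)\le e^{-T\,(\eta(\y)-\eta(\x)-\varepsilon)}
\end{equation}
for all allocations $\x,\y$ with the same occupancies, and
\begin{equation}
\label{e:mean}
\bar\eta-\varepsilon\le\E\,\eta(\X)\le\bar\eta .
\end{equation}
If the $T_b$ are equal, one can take $\varepsilon=O(\ln T/T)$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{a:main}. The implied constants depend on the
network and on the request rates.

Proposition~\ref{p:main} contains~\cite[Prop.~V.3]{LN}. What is shown there is
that a feasible $\x$ with $\lim\pi_f(x_f)>0$ for every $f$ cannot be improved
by replacing one content in one cache. Two regimes are considered: a common
$q$ for which the characteristic times are asymptotically equal, and
cell-dependent $q_b$ chosen to make them so. Part~(b) covers both, and
part~(a) shows that such a choice exists. For such an $\x$ we have
$\lim\pi(\x)>0$, so~\eqref{e:pointwise} with an optimal feasible $\y$ forces
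$\eta(\x)=\eta^*$. Hence $\x$ is globally, and in particular locally, optimal.

The proposition remains informative if no feasible allocation keeps a positive
probability. By~\eqref{e:pointwise}, with probability tending to one $\X$ has
the largest hit rate among all allocations with its own occupancies, so no
replacement improves it. By~\eqref{e:mean}, the limiting expected hit rate is
at least $\eta^*$.

\section{Conclusions}

In the Markov model of~\cite{LN}, with positive insertion rates and
asymptotically equal characteristic times, the optimality of \qlrulazy{}
follows from flow balance alone. As in the earlier work, the result concerns
the stationary regime of an approximate model, and the parameters that
equalize the times may depend on the request rates. It does not bound the time
needed to reach stationarity, and it does not cover a common $q$ for which the
characteristic times stay unbalanced.

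\begin{thebibliography}{99}

\bibitem{femto}
K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire,
``FemtoCaching: Wireless content delivery through distributed caching
helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{LN}
E.~Leonardi and G.~Neglia, ``Implicit coordination of caches in small cell
networks under unknown popularity profiles,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~36, no.~6, pp.~1276--1285, 2018. Numbering follows
arXiv:1804.01895.

\bibitem{young}
H.~P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61,
no.~1, 1993.

\bibitem{swiss}
G.~Neglia, E.~Leonardi, G.~I. Ricardo, and T.~Spyropoulos, ``A Swiss army
knife for online caching in small cell networks,'' \emph{IEEE/ACM Trans.
Netw.}, vol.~29, no.~6, pp.~2536--2547, 2021. Numbering follows
arXiv:1912.10149.

\bibitem{CK}
D.~P. Connors and P.~R. Kumar, ``Balance of recurrence order in
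time-inhomogeneous Markov chains with application to simulated annealing,''
\emph{Probab. Eng. Inf. Sci.}, vol.~2, 1988.

\bibitem{gibbs}
A.~Chattopadhyay, B.~B{\l}aszczyszyn, and H.~P. Keeler, ``Gibbsian on-line
distributed content caching strategy for cellular networks,''
arXiv:1610.02318.

\bibitem{ocinneide}
C.~A. O'Cinneide, ``Entrywise perturbation theory and error analysis for
Markov chains,'' \emph{Numer. Math.}, vol.~65, 1993.

\bibitem{MN}
C.~Maes and K.~Neto\v{c}n\'y, ``Heat bounds and the blowtorch theorem,''
arXiv:1207.1122.

\bibitem{chen}
M.~Chen, S.~C. Liew, Z.~Shao, and C.~Kai, ``Markov approximation for
combinatorial network optimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59,
no.~10, 2013.

\bibitem{fagin}
R.~Fagin, ``Asymptotic miss ratios over independent references,''
\emph{J. Comput. Syst. Sci.}, vol.~14, no.~2, 1977.

\bibitem{che}
H.~Che, Y.~Tung, and Z.~Wang, ``Hierarchical Web caching systems: Modeling,
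design and experimental results,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20,
no.~7, 2002.

\bibitem{kulpa}
W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer. Math. Monthly},
vol.~104, no.~6, 1997.

\end{thebibliography}

\appendices

\section{\qlrulazy's optimality}
\label{a:main}

Put $\rho=C/(F-C)$. By (P) we can fix $M>0$ such that
$\Lambda_f^{(b)}(s)\le M$ and $e^{-M}\le a_f^{(b)}(s)\le e^{M}$ for all $f$,
$s$ and $b\notin s$. The two lemmas used below are proved at the end of this
appendix.

\subsection{Proof of Proposition~\ref{p:main}(b)}

\begin{proof}
At an operating point, Lemma~\ref{l:occupancy} gives
$\rho\le q_bT_b\,e^{M(T_b+1)}$. Since $q_b\to0$, every $T_b$ diverges, and we
may assume $T_b\ge1$. Put
\[
\delta=T-\min_bT_b=o(T),\qquad \kappa=M(\delta+2)+\ln T=o(T),
\]
and $w_f(s)=e^{T\eta_f(s)}\prod_{b\in s}q_b$.

Fix $f$, $s$ and $b\notin s$, and write $\Lambda=\Lambda_f^{(b)}(s)$.
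Restricting the integral in~\eqref{e:tau} to $[T_b-1,T_b]$ gives the first of
the bounds $e^{\Lambda(T-\delta-1)}\le\tau(\Lambda,T_b)\le Te^{\Lambda T}$,
and the second is immediate. Therefore
\begin{equation}
\label{e:ratio}
\frac{w_f(s)\,r_f(s,s+b)}{w_f(s+b)\,r_f(s+b,s)}
=a_f^{(b)}(s)\,\tau(\Lambda,T_b)\,e^{-\Lambda T}
\in[e^{-\kappa},e^{\kappa}] .
\end{equation}
Summing over the pairs of neighbouring states separated by a cut shows that
Lemma~\ref{l:cut} applies with $K=e^\kappa$ and $N=2^B$. Since
$\pi_f(y_f)\le1$, it gives
\[
\pi_f(x_f)\le e^{2^B\kappa}\,\frac{w_f(x_f)}{w_f(y_f)}
\]
for any two states $x_f,y_f$. Multiply over $f$ and take logarithms. For all
allocations $\x$ and $\y$,
\begin{equation}
\label{e:key}
\ln\pi(\x)\le F2^B\kappa+T\big(\eta(\x)-\eta(\y)\big)
+\sum_b\big(n_b(\x)-n_b(\y)\big)\ln q_b .
\end{equation}
Let $\varepsilon=(F2^B\kappa+FB\ln2)/T$. It tends to $0$, and it is
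$O(\ln T/T)$ when $\delta=0$.

If $\x$ and $\y$ have the same occupancies, the last sum in~\eqref{e:key} is
zero. This proves~\eqref{e:pointwise}.

Now average~\eqref{e:key}, drawing $\x$ from $\pi$ and $\y$ from a law that
attains $\bar\eta$. By~\eqref{e:capacity}, the last sum has mean zero. The
left side averages to minus the entropy of $\pi$, which is at least
$-FB\ln2$ because there are $2^{FB}$ allocations. Thus
\[
-FB\ln 2\le F2^B\kappa+T\big(\E\,\eta(\X)-\bar\eta\big),
\]
which is the lower bound in~\eqref{e:mean}. The upper bound follows
from~\eqref{e:capacity} and the definition of $\bar\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}(a)}

We use the Poincar\'e--Miranda theorem~\cite{kulpa}: continuous real functions
$G_1,\dots,G_B$ on a cube $[q^-,q^+]^B$ have a common zero if, for each $b$,
$G_b\le0$ on the face $q_b=q^-$ and $G_b\ge0$ on the face $q_b=q^+$.

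\begin{proof}
Set every $T_b$ equal to $T\ge\rho e^M$, and let
\[
q^-=\rho\,e^{-M(T+1)}/T,\qquad q^+=\rho\,e^{M}/T\le1 .
\]
By Lemma~\ref{l:occupancy}, the continuous functions $G_b=\E\,n_b(\X)-C$ have
the required signs. A common zero is an operating point with all $q_b\le q^+$.
\end{proof}

\subsection{Two flow-balance lemmas}

For a chain with rates $r$, a positive function $v$ on its states and a set
$A$ of states, define
\[
\mathrm{Out}_v(A)=\sum_{s\in A,\;t\notin A}v(s)\,r(s,t),
\qquad
\mathrm{In}_v(A)=\sum_{s\notin A,\;t\in A}v(s)\,r(s,t).
\]
Summing the balance equations over $A$ shows that a stationary distribution
$p$ satisfies $\mathrm{Out}_p(A)=\mathrm{In}_p(A)$.

\begin{lem}
\label{l:cut}
Let $p$ be the stationary distribution of an irreducible chain with $N$
states. Suppose that $v>0$ and $K\ge1$ satisfy
$\mathrm{In}_v(A)\le K\,\mathrm{Out}_v(A)$ for every $A$. Then
$p(s)/v(s)\le K^{N-1}p(t)/v(t)$ for all states $s,t$.
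\end{lem}

\begin{proof}
Number the states so that the ratios $g_j=p(j)/v(j)$ are non-increasing. For
$j<N$ and $A=\{1,\dots,j\}$,
\[
g_j\,\mathrm{Out}_v(A)\le\mathrm{Out}_p(A)=\mathrm{In}_p(A)
\le g_{j+1}\,\mathrm{In}_v(A)\le Kg_{j+1}\,\mathrm{Out}_v(A).
\]
Irreducibility gives $\mathrm{Out}_v(A)>0$. Hence $g_j\le Kg_{j+1}$, and
$g_1\le K^{N-1}g_N$.
\end{proof}

\begin{lem}
\label{l:occupancy}
For any positive parameters, whether or not they form an operating point,
$m_b=\E\,n_b(\X)$ satisfies
\[
e^{-M}q_bT_b\le\frac{m_b}{F-m_b}\le q_bT_b\,e^{M(T_b+1)} .
\]
\end{lem}

\begin{proof}
Balance the flow of each chain across $A=\{s:b\in s\}$ and sum over $f$: the
mean insertion and eviction rates at cache $b$ are equal. The first lies
between $e^{-M}q_b(F-m_b)$ and $e^{M}q_b(F-m_b)$. By~\eqref{e:tau}, the second
lies between $m_b/(T_be^{MT_b})$ and $m_b/T_b$. Compare each lower bound with
the other upper bound.
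\end{proof}

\section{The trefoil topology}
\label{a:trefoil}

\begin{proof}[Proof of Proposition~\ref{p:trefoil}]
If $d_f(k)=0$ for one content, then it is zero for all $F\ge2$ contents,
contrary to distinctness. So (P) holds.

Choose $\theta$ strictly between the $BC$-th and the $(BC+1)$-th largest
gains. Then $d_f(k)>\theta$ exactly when $k\le k_f^*$. Define
\[
\psi(\x)=\eta(\x)-\theta\sum_b n_b(\x)
=\sum_f\sum_{k=1}^{|x_f|}\big(d_f(k)-\theta\big).
\]
This function is maximal exactly when $|x_f|=k_f^*$ for all $f$. Otherwise it
falls short of its maximum by at least
$\sigma=\min_{f,k}|d_f(k)-\theta|>0$.

(a) Deal the $BC$ selected copies to the caches in cyclic order, one content
after another. Each cache receives $C$ copies, and none receives a content
twice because $k_f^*\le B$. The resulting $\x^*$ is feasible and maximizes
$\psi$. On feasible allocations $\psi=\eta-\theta BC$, so $\eta(\x^*)=\eta^*$.
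Adding the copies of $\x^*$ in decreasing order of $d_f(k)$ is a run of the
greedy algorithm.

(b) With a common $q$ and a common $T$, symmetry makes all the $m_b$ equal. By
Lemma~\ref{l:occupancy}, their value tends to $0$ as $T\to0$ and to $F$ as
$T\to\infty$. It therefore equals $C$ for some $T$. Along such operating
points, \eqref{e:capacity} and~\eqref{e:mean} give
\[
\sigma\Pr\{|X_f|\ne k_f^*\text{ for some }f\}
\le\psi(\x^*)-\E\,\psi(\X)=\eta^*-\E\,\eta(\X)\le\varepsilon\to0 .
\qedhere
\]
\end{proof}

\section{General gains and simultaneous insertions}
\label{a:delta}

The model of \qlrudelta{} in~\cite{swiss} differs in two ways. The function
$\eta_f$ can be any non-decreasing gain, and several caches can insert a
content at once. Appendix~\ref{a:main} uses no property of $\eta_f$ other than
monotonicity, so only the second change needs an argument.

Keep the eviction rates in~\eqref{e:rates}. Suppose that the upward rates are
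continuous in $(q_1,\dots,q_B)$, do not depend on the $T_b$, and, whenever all
$q_b\le1/2$, satisfy
\[
r_f(s,s+b)\ge e^{-M}q_b,
\qquad
r_f(s,t)\le e^{M}\prod_{c\in t\setminus s}q_c\quad(s\subsetneq t).
\]
These conditions hold, for example, if every covering BS that lacks a
requested content inserts it independently with probability $q_b$, a variant
mentioned in~\cite{swiss}. In that case it suffices that every cell contains a
positive mass of users.

Under these conditions Proposition~\ref{p:main} still holds. Indeed, consider
a jump $s\to t$ that enters a set $A$. Add the elements of $t\setminus s$ to
$s$ one at a time; some step $u\to u+b$ enters $A$. Since $\eta_f$ is
non-decreasing and all $q_c\le1$,
\[
w_f(s)\,r_f(s,t)\le e^{M}w_f(u)\,q_b\le e^{2M}w_f(u)\,r_f(u,u+b).
\]
There are at most $4^B$ jumps, and single steps still satisfy~\eqref{e:ratio}.
So Lemma~\ref{l:cut} applies with $K=(1+4^Be^{2M})e^{\kappa}$, which adds only
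a constant to $\kappa$. In Lemma~\ref{l:occupancy}, the upper bound gains a
factor of at most $2^B$. In part~(a) we therefore divide $q^-$ by $2^B$ and
take $T\ge2\rho e^M$, so that $q^+\le1/2$. The rest of the proof is unchanged.

\end{document}
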